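\documentclass[conference,a4paper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Difference Systems of Sets Within a Polylogarithmic Term of
Levenshtein's Bound at Infinitely Many Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Difference systems of sets (DSSes) specify where to place the markers of a
self-synchronizing code. Tsunoda and Fujiwara proved that, at constant relative
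index, the optimal redundancy of a DSS of length $n$ exceeds Levenshtein's lower
bound by $o(n)$. We show that for suitable lengths the excess is at most
polylogarithmic. For every fixed alphabet size $q$ and all relative indices in a
fixed closed subinterval of $(0,1-1/q)$, it is $O(\log^5 n)$ along a sequence of
lengths whose consecutive ratios tend to $1$. Each of these lengths is a small
multiple of a number $2^d-1$. When the limiting information rate is a fixed
rational number in $(0,1)$, the excess is $O(1)$ along a sparser infinite
sequence of lengths. Both constructions are randomized and run in linear time.
\end{abstract}

\section{Introduction}\label{sec:intro}

A receiver that joins a stream of codewords at an arbitrary moment must find
where the codewords begin before it can decode any of them. The combinatorial
study of this task, called frame synchronization, goes back to comma-free codes
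\cite{GGW}. We consider the version in which some digits may be corrupted, and
ask how precisely the cost of a standard solution can be determined.

Let $\mathcal{C}$ be a $q$-ary code of length $n$. A \emph{splice} is a string
of $n$ consecutive digits that straddles the boundary between two concatenated
codewords. The code is \emph{self-synchronizing} of \emph{comma-free index}
$\rho$ if every splice differs from every codeword in at least $\rho$ positions.
The boundaries can then be found as long as fewer than $\rho/2$ of any $n$
consecutive digits are in error. See \cite{Lev04} for a survey.

Levenshtein \cite{Lev71} introduced difference systems of sets (DSSes) to obtain
this property independently of error correction. A $q$-ary DSS$(n,r,\rho)$,
defined formally in Section~\ref{sec:pre}, fixes $r$ of the $n$ digits as
markers and guarantees comma-free index $\rho$ whatever the other $n-r$ digits
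carry. We call $r$ its \emph{redundancy}, $1-r/n$ its \emph{information rate},
and $\rho/n$ its \emph{relative index}. The least redundancy for given $q$, $n$,
and $\rho$ is denoted by $r_q(n,\rho)$. Counting pairs of distinct markers gives
the following bound.

\begin{theorem}[Levenshtein \cite{Lev71}]\label{thm:lev}
Every $q$-ary DSS$(n,r,\rho)$ with $q\geq 2$ satisfies
\[
r\geq\sqrt{\frac{q\rho(n-1)}{q-1}}.
\]
\end{theorem}

For $r<n$, this implies
\begin{equation}\label{eq:upper}
\rho<\Bigl(1-\frac1q\Bigr)\frac{r^2}{n}+1.
\end{equation}
By placing the markers uniformly at random, Tsunoda and Fujiwara showed that the
main term is correct at every constant rate.

\begin{theorem}[Tsunoda and Fujiwara \cite{TF}]\label{thm:tf}
Fix $q\geq2$ and $p\in(0,1)$. For all large $n$, there is a $q$-ary
DSS$(n,\lfloor np\rfloor,\rho)$ with $\rho=n(1-1/q)p^2-o(n)$. Consequently, for
fixed $\delta\in(0,1-1/q)$,
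\[
r_q(n,\lceil n\delta\rceil)=n\sqrt{\frac{q\delta}{q-1}}+o(n).
\]
\end{theorem}

The error term in their proof is $O(n^{2/3})$, and optimizing the deviation in
the same proof gives $O(\sqrt{n\log n})$. The published constructions we know of
that come substantially closer to Theorem~\ref{thm:lev} are algebraic and are
tied to particular alphabet sizes and rates. Some arise from hyperplanes of
finite projective spaces \cite{FMT}. Fujiwara and Tonchev \cite{FT} obtained
equality in Theorem~\ref{thm:lev} for binary DSSes with $r/n$ close to $1/2$ or
$1/3$ when $n$ is a prime of the form $16x^2+1$ or $108x^2+1$, respectively.
They also raised the problem of constructing optimal or almost optimal DSSes
with prescribed error tolerance.

Our main result is that, on suitable lengths, the error term can be made
polylogarithmic for every alphabet size and every constant rate. Logarithms are
to base $2$.

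\begin{theorem}\label{thm:main}
For every integer $q\geq2$ and every $\varepsilon\in(0,1/2)$, there is a
constant $C$ with the following property. Let $n=m(2^d-1)$, where $d\geq C$ and
where $m\geq C\log^5 n$ is a multiple of $2q-1$ coprime to $2^d-1$. Then for
every integer $r\in[\varepsilon n,(1-\varepsilon)n]$, there is a $q$-ary
DSS$(n,r,\rho)$ with
\[
\rho\geq\Bigl(1-\frac1q\Bigr)\frac{r^2}{n}-3m.
\]
\end{theorem}

Taking $m$ of order $\log^5 n$ yields the following refinement of
Theorem~\ref{thm:tf}.

\begin{corollary}\label{cor:main}
For every integer $q\geq2$ and every closed interval $J\subset(0,1-1/q)$, there
are lengths $n_1<n_2<\cdots$ with $n_{i+1}/n_i\to1$ such that
\[
r_q(n,\lceil n\delta\rceil)=n\sqrt{\frac{q\delta}{q-1}}+O(\log^5 n)
\]
for $n\in\{n_1,n_2,\dots\}$, uniformly in $\delta\in J$.
\end{corollary}

Unlike Theorem~\ref{thm:tf}, these results do not cover all large $n$. On each
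length that they do cover, however, the redundancy or the index may be
prescribed freely within the stated range. Thus an error-correcting code of any
large length $k$ can serve as the payload at redundancy rate $p+o(1)$: choose
$n\sim k/(1-p)$ from the sequence and put $r=n-k$. Corollary~\ref{cor:main} also
shows that at no constant relative index in $(0,1-1/q)$ can a positive power of
$n$ be added to Levenshtein's bound for all large $n$.

At rational rates, the logarithms can be removed.

\begin{theorem}\label{thm:rational}
For every integer $q\geq2$ and every rational $p\in(0,1)$, there is a positive
integer $m$ such that the following holds for infinitely many lengths
$n=m(2^d-1)$. There is a $q$-ary DSS$(n,\lfloor np\rfloor,\rho)$ with
\[
\rho\geq n\Bigl(1-\frac1q\Bigr)p^2-2m,
\]
and for $\delta=(1-1/q)p^2$ we have
\[
np-1\leq r_q(n,\lceil n\delta\rceil)\leq np+m.
\]
\end{theorem}

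By \eqref{eq:upper}, this is best possible up to the additive constant. As in
\cite{TF}, the proofs give linear-time randomized algorithms.

The construction identifies $\Z_n$ with $\Z_m\times\F_{2^d}^{*}$ and places the
markers on cosets of additive subgroups of the field. The intersection of two
such cosets deviates most from its average size when both contain zero, and the
deviation is then nonnegative. We leave a random subgroup free of markers in
each of the $m$ copies of the field. For every shift, this gives the deviation a
favorable mean of at least $\Omega(d^{-2})$ times its largest possible size.
About $d^5$ independent copies then make all deviations nonnegative at once.

Several ingredients are classical. Linear images of a maximal-length sequence
were used for Hamming correlation by Lempel and Greenberger \cite{LG}, and the
underlying geometry was applied to DSSes in \cite{FMT}. Products of cyclic
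groups of coprime orders appear in \cite{FT}. Splitting a set into dyadic pieces
is standard in discrepancy theory \cite{Nie}. The final step, McDiarmid's
inequality followed by a union bound over shifts, is taken from \cite{TF}. Our
contribution is the biased distribution of markers, together with a choice of
marker densities that lets it reach every redundancy in the range.

Section~\ref{sec:pre} collects the definitions and two tools.
Section~\ref{sec:proof} contains the proofs and the algorithm.
Section~\ref{sec:conclusion} discusses exact optimality and what remains open.

\section{Preliminaries}\label{sec:pre}

Section~\ref{subsec:dss} expresses the index of a DSS through a bilinear form.
Section~\ref{subsec:tools} gives the facts about cosets and concentration that
we use.

\subsection{Difference Systems of Sets}\label{subsec:dss}

A $q$-ary DSS$(n,r,\rho)$ consists of pairwise disjoint sets
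$Q_0,\dots,Q_{q-1}\subseteq\Z_n$ of total size $r$ such that every nonzero
$t\in\Z_n$ has at least $\rho$ representations $t=y-x$ with $x$ and $y$ in
different sets.

Let $e_0,\dots,e_{q-1}$ be the standard basis of $\R^q$. For $u,u'\in\R^q$,
write
\[
|u|=\sum_a u_a,\qquad \ip{u}{u'}=\sum_{a\neq b}u_au'_b .
\]
This form is symmetric and bilinear, and $0\leq\ip{u}{u'}\leq|u||u'|$ for
nonnegative vectors. We identify the marker $a$ with $e_a$ and a payload
position, or \emph{blank}, with the zero vector. The \emph{template} of
$Q_0,\dots,Q_{q-1}$ is the sequence $(v_x)_{x\in\Z_n}$ with $v_x=e_a$ for
$x\in Q_a$ and $v_x=0$ elsewhere. The number of representations of $t$ is
\[
Y_t=\sum_{x\in\Z_n}\ip{v_x}{v_{x+t}},
\]
so we seek templates for which $\min_{t\neq0}Y_t$ is large. Replacing a blank by
a marker never decreases $Y_t$, and replacing a marker by a blank decreases it
by at most $2$.

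\subsection{Cosets and Concentration of Measure}\label{subsec:tools}

The following elementary fact is the source of the bias.

\begin{proposition}\label{prop:coset}
Let $U$ and $V$ be subgroups of an abelian group of order $N$. For any coset $X$
of $U$ and any coset $X'$ of $V$,
\[
\left||X\cap X'|-\frac{|U||V|}{N}\right|\leq|U\cap V|-\frac{|U||V|}{N}.
\]
\end{proposition}

\begin{IEEEproof}
Let $g$ be the index of $U+V$. Then $|U\cap V|=g|U||V|/N$, so the right side is
$(g-1)|U||V|/N\geq0$. If $X\cap X'$ is nonempty, it is a coset of $U\cap V$, and
equality holds. If it is empty, then $g\geq2$, while the left side is
$|U||V|/N$.
\end{IEEEproof}

\begin{theorem}[McDiarmid \cite{McD}]\label{thm:mcd}
Let $Z$ be a real function of $m$ independent random variables. Suppose that
changing any one variable changes $Z$ by at most $b>0$. Then for every $z>0$,
\[
\Pr(Z\leq\E Z-z)\leq\exp\Bigl(-\frac{2z^2}{mb^2}\Bigr).
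\]
\end{theorem}

\section{The Proofs of Theorems \ref{thm:main} and \ref{thm:rational}}
\label{sec:proof}

Our template consists of $m$ columns, each indexed by a finite field. We first
decide how many copies of each marker a column receives. We then describe how
they are placed within the column, and finally assemble the template.

\subsection{Flat Profiles}

A \emph{flat profile} of \emph{period} $w$ and \emph{density} $p$ is a map
$\alpha\colon\Z_w\to\R^q$ such that $\sum_j\alpha_a(j)=wp/q$ for every $a$ and
\[
F(\tau)=\sum_{j\in\Z_w}\ip{\alpha(j)}{\alpha(j+\tau)}
\]
takes the same value for all $\tau\in\Z_w$, including $\tau=0$. Summing over
$\tau$ shows that this value is
\begin{equation}\label{eq:flat}
F(\tau)=w\Bigl(1-\frac1q\Bigr)p^2 .
\end{equation}

The constant profile is flat, but our columns require all marker densities
except one to lie on a coarse grid. Call $c\in\R^q$ \emph{$M$-admissible} with
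\emph{free marker} $a$ if
\[
\min_b c_b\geq\frac2M,\qquad |c|\leq1-\frac2M,
\]
and $Mc_b\in\Z$ for all $b\neq a$. If also $Mc_a\in\Z$, call $c$
\emph{$M$-integral}. Different vectors of a profile may have different free
markers.

\begin{lemma}\label{lem:profile}
Let $q\geq2$.
\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1/2)$, there is a power of two $M$ such
that every $p\in[\varepsilon,1-\varepsilon]$ is the density of a flat profile of
period $2q-1$ whose vectors are $M$-admissible.
\item[(b)] For every rational $p\in(0,1)$, there are a power of two $M$ and a
flat profile of density $p$ whose vectors are $M$-integral.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Put $w=2q-1$ and $\theta=\varepsilon/(2q)$, and represent $\Z_w$ by
$-(q-1),\dots,q-1$. Define $\alpha^*_a(j)=p/q$ for $a\neq1$ and
\[
\alpha^*_1(j)=\frac pq+\theta\Bigl(\mathbf{1}_{\{j=0\}}-\frac1w\Bigr).
\]
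This profile is flat, because for $a\neq b$ at least one of $\alpha^*_a$ and
$\alpha^*_b$ is constant. Its entries are at least $\theta$, and
$|\alpha^*(j)|\leq1-\theta$.

We perturb it as follows. Let the free marker be $0$ at $j=0,\dots,q-1$, and let
it be $a$ at $j=-a$ for $1\leq a\leq q-1$. Round every entry that is not free
down to a multiple of $1/M$. For each $a\geq1$, choose the free entry
$\alpha_a(-a)$ so that $\sum_j\alpha_a(j)=wp/q$. Each entry chosen so far is
within $w/M$ of its value in $\alpha^*$.

The unknowns $x_j=\alpha_0(j)$, $0\leq j\leq q-1$, remain. Since
$F(-\tau)=F(\tau)$, it suffices to satisfy the $q$ equations
\begin{equation}\label{eq:system}
\sum_{j\in\Z_w}\alpha_0(j)=\frac{wp}{q},\qquad F(\tau)-F(0)=0
\end{equation}
with $1\leq\tau\leq q-1$. They are linear in the unknowns, as the form never
multiplies two entries belonging to the same marker. With
$\psi=\sum_{a\geq1}\alpha_a$, the coefficient of $x_j$ in $F(\tau)-F(0)$ is
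$\psi(j+\tau)+\psi(j-\tau)-2\psi(j)$.

If the other entries had their values in $\alpha^*$, then $x_j=p/q$ would solve
\eqref{eq:system}, and the associated homogeneous system would be
\[
\sum_{j=0}^{q-1}x_j=0,\qquad\theta(x_\tau-2x_0)=0\quad(1\leq\tau\leq q-1).
\]
This forces $(2q-1)x_0=0$ and hence $x=0$. Its matrix is therefore invertible,
and it does not depend on $p$. The actual matrix and right side of
\eqref{eq:system} differ from the unperturbed ones by $O(1/M)$. Hence, for large
$M$, the system has a solution with $x_j=p/q+O(1/M)$, where the implied
constants depend only on $q$ and $\varepsilon$. For $M$ large in terms of $q$
and $\varepsilon$, all vectors $\alpha(j)$ are then $M$-admissible.

(b) Let $D$ be the denominator of $p/q$, and write $Mp/q=h+g/D$ with integers
$h$ and $0\leq g<D$. Put $w=D^q$, and let $j_0,\dots,j_{q-1}$ be the base-$D$
digits of $j\in\Z_w$, least significant first. Define
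\[
\alpha_a(j)=\frac{h+\mathbf{1}_{\{j_a<g\}}}{M}.
\]
Each $\alpha_a$ has mean $p/q$. Let $j$ be uniform in $\Z_w$ and let $a<b$. The
digit $j_a$ is determined by $j\bmod D^b$, and given this residue the digit
$(j+\tau)_b$ is uniform. Thus $\alpha_a(j)\alpha_b(j+\tau)$ has mean $(p/q)^2$
for every $\tau$. The case $a>b$ follows by substituting $j-\tau$ for $j$, so
$\alpha$ is flat. All entries are within $1/M$ of $p/q$, so the vectors are
$M$-integral for every large power of two $M$.
\end{IEEEproof}

\subsection{Random Columns}\label{subsec:columns}

Let $\F$ be the field of order $N=2^d$, let $M<N$ be a power of two, and write
$N/M=2^L$. Fix additive subgroups
\[
V_0\supset V_1\supset\dots\supset V_L=\{0\},\qquad|V_i|=2^{L-i},
\]
and let $\chi_i$ be the indicator function of $V_i$. The $M$ cosets of $V_0$ are
called \emph{cells}. For an integer $z=\sum_{i=1}^Lz_i2^{L-i}$ with
$z_i\in\{0,1\}$, put
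\[
T_z=\bigcup_{i\,:\,z_i=1}(V_{i-1}\setminus V_i).
\]
This subset of $V_0$ has size $z$, and each $V_{i-1}\setminus V_i$ is a coset of
$V_i$.

Let $c$ be $M$-admissible with free marker $a$ and with $Nc\in\Z^q$, and let
$0\leq\lambda\leq1/(M^2L)$. A \emph{random column} of \emph{type} $c$ and
\emph{parameter} $\lambda$ is the function
$f\colon\F\to\{0,e_0,\dots,e_{q-1}\}$ generated as follows.
\begin{enumerate}
\item Choose a \emph{level} $\ell$, equal to each of $1,\dots,L$ with
probability $\lambda$ and to $0$ otherwise. Leave $V_\ell$ blank and fill
$V_0\setminus V_\ell$ with the marker $a$.
\item Write $Nc_a-|V_0\setminus V_\ell|=h2^L+z$ with integers $h\geq0$ and
$0\leq z<2^L$. Order the other $M-1$ cells uniformly at random. In this order,
fill $Mc_b$ cells with $b$ for each $b\neq a$, and then fill $h$ cells with $a$.
\item Choose $y$ uniformly from the next cell and fill $y+T_z$ with $a$. Leave
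all remaining positions blank.
\end{enumerate}
There are enough cells because $M|c|\leq M-2$. Every outcome satisfies $f(0)=0$
and $\sum_xf(x)=Nc$, and no cell contains two different markers.

Fix $s\in\F^*$. For $f,g\colon\F\to\R^q$, define the \emph{deviation}
\[
\Delta_s(f,g)=\sum_{x\in\F}\ip{f(x)}{g(sx)}
-\frac1N\sum_{x,y\in\F}\ip{f(x)}{g(y)}.
\]
It is bilinear and vanishes if $f$ or $g$ is constant. For $0\leq i,k\leq L$,
put
\[
K_{ik}=|V_i\cap s^{-1}V_k|-\frac{|V_i||V_k|}{N}.
\]
As $s^{-1}V_k$ is an additive subgroup, $K_{ik}\geq0$ by
Proposition~\ref{prop:coset}. We also write
\[
K'=\sum_{i=1}^L(K_{i0}+K_{0i}),\qquad K''=\sum_{i,k=1}^LK_{ik}.
\]
These quantities vary greatly with $s$. We never need to estimate them, because
they control both the size and the mean of the deviation.

\begin{lemma}\label{lem:bias}
Let $f$ and $g$ be random columns of parameter $\lambda$ with free markers $a$
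and $a'$, and put $\sigma=\ip{e_a}{e_{a'}}\in\{0,1\}$. Suppose either that $f$
and $g$ are independent, or that they are the same random column and $s\neq1$.
\begin{enumerate}
\item[(a)] If $\lambda=1/(M^2L)$ and $W=K_{00}+K'+\sigma K''$, then
\[
|\Delta_s(f,g)|\leq M^2W,\qquad\E\Delta_s(f,g)\geq\lambda^2W.
\]
\item[(b)] If $\lambda=0$ and both types are $M$-integral, then
\[
|\Delta_s(f,g)|\leq M^2K_{00},\quad\E\Delta_s(f,g)\geq M^{-4}K_{00}.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The marked positions of a column split into cosets, each carrying a single
marker. There are at most $M$ cosets of $V_0$. For each $i\geq1$ there are at
most two cosets of $V_i$, and these carry the free marker. Expanding by
bilinearity and applying Proposition~\ref{prop:coset} to each pair of cosets
gives
\[
|\Delta_s(f,g)|\leq M^2K_{00}+2MK'+4\sigma K''.
\]
In case (b) we have $\ell=z=0$, so only the first term occurs. This proves both
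upper bounds. Since $\lambda\leq M^{-2}$, both lower bounds will follow from
\begin{equation}\label{eq:mean}
\E\Delta_s(f,g)\geq M^{-4}K_{00}+\lambda M^{-2}K'+\lambda^2\sigma K''.
\end{equation}

Let $f$ have type $c$. Given $\ell=i$, the distribution of $f(x)$ is the same
for all $x\notin V_0$. Counting markers shows that its mean is
\[
u^{(i)}=\frac{Mc-(1-2^{-i})e_a}{M-1}.
\]
Every entry of $u^{(i)}$ is at least $1/M$, and $|u^{(i)}|\leq1$.

Suppose first that $f$ and $g$ are independent. We have
\[
\E(f\mid\ell=i)=u^{(i)}+(e_a-u^{(i)})\chi_0-e_a\chi_i .
\]
Put $u=\E u^{(\ell)}$ and $\nu=u-L\lambda e_a$. Averaging over $\ell$ gives
\[
\E f=u-\nu\chi_0-\lambda e_a\sum_{i=1}^L\chi_i ,
\]
and every entry of $\nu$ is at least $M^{-1}-M^{-2}\geq M^{-2}$. Let $\nu'$ be
the corresponding vector for $g$. By independence,
$\E\Delta_s(f,g)=\Delta_s(\E f,\E g)$, which equals
\begin{multline*}
\ip{\nu}{\nu'}K_{00}+\lambda\ip{e_a}{\nu'}\sum_{i=1}^LK_{i0}\\
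+\lambda\ip{\nu}{e_{a'}}\sum_{k=1}^LK_{0k}+\lambda^2\sigma K''.
\end{multline*}
As $q\geq2$, this implies \eqref{eq:mean}.

Now suppose that $g=f$ and $s\neq1$, so that $\sigma=0$. Let $G_i(x,y)$ be the
mean of $\ip{f(x)}{f(y)}$ given $\ell=i$. It is zero when $x$ and $y$ lie in the
same cell. When they lie in distinct cells other than $V_0$, it is a constant
$\kappa_i\geq0$, by the uniform choices in steps 2 and 3. When $x\in V_0$ and
$y\notin V_0$, it is $\beta(1-\chi_i(x))$, where
$\beta=\ip{e_a}{u^{(i)}}\in[1/M,1]$ does not depend on $i$. Writing
$\bar\chi_0=1-\chi_0$, we obtain
\begin{align*}
G_i(x,y)={}&\kappa_i\bigl(\bar\chi_0(x)\bar\chi_0(y)+\chi_0(x)\chi_0(y)\bigr)\\
&-\kappa_i\chi_0(x+y)\\
&+\beta\bigl(\chi_0(x)-\chi_i(x)\bigr)\bar\chi_0(y)\\
&+\beta\bar\chi_0(x)\bigl(\chi_0(y)-\chi_i(y)\bigr).
\end{align*}
Consider the linear functional
\[
G\longmapsto\sum_xG(x,sx)-\frac1N\sum_{x,y}G(x,y).
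\]
It vanishes on functions of $x$ alone and on functions of $y$ alone. Since
$1+s\neq0$, it also vanishes on functions of $x+y$. It sends
$\chi_i(x)\chi_k(y)$ to $K_{ik}$. Applying it to $G_i$ gives
\[
\E(\Delta_s(f,f)\mid\ell=i)=2(\kappa_i-\beta)K_{00}+\beta(K_{i0}+K_{0i}).
\]
For $i=0$ the right side is $2\kappa_0K_{00}$. At level $0$ each marker fills at
least two cells, so $\kappa_0\geq8/M^2$. Using $L\lambda\leq M^{-2}\leq1/2$, we
conclude that
\begin{align*}
\E\Delta_s(f,f)&\geq\bigl(2(1-L\lambda)\kappa_0-2L\lambda\bigr)K_{00}
+\lambda\beta K'\\
&\geq6M^{-2}K_{00}+\lambda M^{-1}K',
\end{align*}
which implies \eqref{eq:mean}.
\end{IEEEproof}

The second case explains the role of Lemma~\ref{lem:profile}. The mean deviation
of a column against itself has no term in $K''$. By allowing only one free
marker in each column, we keep $K''$ out of the upper bound as well.

\subsection{Assembling the Template}

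Let $n=m(N-1)$ with $\gcd(m,N-1)=1$, and let $\gamma$ generate $\F^*$. Take
independent random columns $f_j$ of types $c^{(j)}$ for $j\in\Z_m$, and define
\begin{equation}\label{eq:template}
v_x=f_{x\bmod m}(\gamma^x)\qquad(x\in\Z_n).
\end{equation}
The map $t\mapsto(\tau,s)=(t\bmod m,\gamma^t)$ is an isomorphism from $\Z_n$
onto $\Z_m\times\F^*$. Since $f_j(0)=0$, sums over $\F^*$ may be extended to
$\F$. Thus the template has redundancy $N\sum_j|c^{(j)}|$, and
\begin{equation}\label{eq:split}
Y_t=N\sum_{j\in\Z_m}\ip{c^{(j)}}{c^{(j+\tau)}}+Z_t,
\end{equation}
where
\[
Z_t=\sum_{j\in\Z_m}\Delta_s(f_j,f_{j+\tau}).
\]
If $t\neq0$, then $\tau\neq0$ or $s\neq1$, so each term of $Z_t$ falls under one
of the two alternatives of Lemma~\ref{lem:bias}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $M$ be given by Lemma~\ref{lem:profile}(a) with $\varepsilon/2$ in place of
$\varepsilon$. Put $w=2q-1$ and $C=16w^2M^{12}$. The hypotheses give
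$1\leq L\leq d\leq\log n$. Let
\[
p=\frac{r}{mN}=\frac{r}{n+m}\in[\varepsilon/2,1-\varepsilon].
\]
Take the profile $\alpha$ of density $p$ provided by the lemma, and extend it
and its free markers periodically to $\Z_m$. Obtain $c^{(j)}$ by rounding the
free entry of $\alpha(j)$ down to a multiple of $1/N$. As $M$ divides $N$, this
vector is still $M$-admissible, and $Nc^{(j)}\in\Z^q$. We use columns of these
types with $\lambda=1/(M^2L)$.

Fix $t\neq0$, and let $W_t$ be the largest value of $W$ in
Lemma~\ref{lem:bias}(a) among the $m$ terms of $Z_t$. This number is not random.
If $W_t=0$, then $Z_t=0$, so assume $W_t>0$. By periodicity, at least $m/w$
terms have $W=W_t$, and all terms have nonnegative mean. Hence
$\E Z_t\geq\lambda^2W_tm/w$. Each column occurs in at most two terms, each of
absolute value at most $M^2W_t$. Changing one column therefore changes $Z_t$ by
at most $4M^2W_t$. Theorem~\ref{thm:mcd} gives
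\begin{align*}
\Pr(Z_t<0)&\leq\exp\Bigl(-\frac{\lambda^4m}{8w^2M^4}\Bigr)\\
&=\exp\Bigl(-\frac{2m}{CL^4}\Bigr)\leq n^{-2}.
\end{align*}
With probability at least $1-1/n$, we thus have $Z_t\geq0$ for all $t\neq0$.

The rounding lowers each $\ip{\alpha(j)}{\alpha(j+\tau)}$ by at most $2/N$. On
the event above, \eqref{eq:flat} and \eqref{eq:split} show that every $t\neq0$
satisfies
\[
Y_t\geq\Bigl(1-\frac1q\Bigr)p^2mN-2m
\geq\Bigl(1-\frac1q\Bigr)\frac{r^2}{n}-3m,
\]
where we used $p^2mN=r^2/(n+m)\geq r^2/n-m$. The redundancy is at most $pmN=r$.
Filling blanks with arbitrary markers makes it exactly $r$ without lowering any
$Y_t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:main}]
Write $p_\delta=\sqrt{q\delta/(q-1)}$, and choose $\varepsilon>0$ with
$p_\delta\in[\varepsilon,1-2\varepsilon]$ for all $\delta\in J$. Let $C$ be as
in Theorem~\ref{thm:main}, let $w=2q-1$, and let $\varphi$ be Euler's function.

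Given a large integer $x$, take the largest $d\equiv1\pmod{\varphi(w)}$ with
$2^d\leq x/(2C\log^5x)$. Then $2^d-1\equiv1\pmod w$. The number
$y=x/(w(2^d-1))$ satisfies $wy\geq2C\log^5x$ and $y=O(\log^5x)$. For every fixed
$\zeta>0$, the prime number theorem gives more than $d$ primes in
$[y,(1+\zeta)y]$ once $x$ is large, whereas $2^d-1$ has fewer than $d$ prime
divisors. So the least prime $\pi\geq y$ not dividing $2^d-1$ is $(1+o(1))y$.

Put $m=w\pi$ and $n=m(2^d-1)$. For large $x$, these satisfy the hypotheses of
Theorem~\ref{thm:main}, with $m=O(\log^5n)$ and $x\leq n\leq(1+o(1))x$. List the
lengths obtained in this way as $n_1<n_2<\cdots$. Taking $x=n_i+1$ shows that
$n_{i+1}/n_i\to1$.

For such a length and for $\delta\in J$, let
$r=\lceil np_\delta+3m/p_\delta\rceil$. If $n$ is large, then
$r\in[\varepsilon n,(1-\varepsilon)n]$. Moreover
$(1-1/q)r^2/n\geq n\delta+3m$, so Theorem~\ref{thm:main} gives a DSS of index at
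least $\lceil n\delta\rceil$. Together with Theorem~\ref{thm:lev}, this yields
\[
np_\delta-1\leq r_q(n,\lceil n\delta\rceil)
\leq np_\delta+\frac{3m}{\varepsilon}+1,
\]
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rational}]
Take $M$ and a profile $\alpha$ of period $w$ from Lemma~\ref{lem:profile}(b).
Choose a multiple $m$ of $w$ such that
\begin{equation}\label{eq:m}
mM^2\exp\Bigl(-\frac{m}{8M^{12}}\Bigr)\leq\frac12 .
\end{equation}
Let $d>\log M$ satisfy $d\equiv1\pmod{\varphi(m)}$. Then $2^d-1$ is odd and is
congruent to $1$ modulo the odd part of $m$, so it is coprime to $m$. Use the
template \eqref{eq:template} with $c^{(j)}=\alpha(j\bmod w)$ and $\lambda=0$.

Only boundedly many shifts can now have a nonzero deviation. Indeed, if
$K_{00}>0$, then $V_0+s^{-1}V_0\neq\F$. Some functional $x\mapsto\Tr(\xi x)$
with $\xi\neq0$ then vanishes on both $V_0$ and $s^{-1}V_0$, where $\Tr$ is the
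trace to $\F_2$. Hence $\xi$ and $\xi s^{-1}$ belong to
\[
V_0^\perp=\{\eta\in\F\mid\Tr(\eta x)=0\text{ for all }x\in V_0\},
\]
which has $M$ elements. It follows that $K_{00}>0$ for at most $M^2$ values of
$s$. By Lemma~\ref{lem:bias}(b), $Z_t$ vanishes identically for all but at most
$mM^2$ nonzero shifts $t$.

For each remaining shift, $\E Z_t\geq mM^{-4}K_{00}$, and changing one column
changes $Z_t$ by at most $4M^2K_{00}$. Theorem~\ref{thm:mcd} gives
$\Pr(Z_t<0)\leq\exp(-m/(8M^{12}))$. By \eqref{eq:m}, with probability at least
$1/2$ we have $Z_t\geq0$ for all $t\neq0$.

By \eqref{eq:flat} and \eqref{eq:split}, the template then has redundancy
$p(n+m)$ and satisfies $Y_t\geq\delta(n+m)$ for all $t\neq0$. This proves the
upper bound on $r_q(n,\lceil n\delta\rceil)$, and the lower bound follows from
Theorem~\ref{thm:lev}. Finally, deleting $p(n+m)-\lfloor np\rfloor\leq m$
markers lowers each $Y_t$ by at most $2m$.
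\end{IEEEproof}

Algorithm~\ref{alg:main} summarizes the construction for
Theorem~\ref{thm:main}.

\begin{algorithm}[H]
\caption{A DSS from biased random columns}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $q,\varepsilon,m,d,r$ as in Theorem~\ref{thm:main}, and a primitive
binary polynomial of degree $d$ with root $\gamma$
\ENSURE A template of redundancy $r$ that meets the bound of
Theorem~\ref{thm:main} with probability at least $1-1/n$
\STATE Compute the profile of Lemma~\ref{lem:profile}(a) for $p=r/(m2^d)$
\FOR{$j$ from $0$ to $m-1$}
\STATE Round the free entry of $\alpha(j)$ down to a multiple of $2^{-d}$
\STATE Draw a column $f_j$ of this type with $\lambda=1/(M^2L)$
\ENDFOR
\STATE Set $v_x=f_{x\bmod m}(\gamma^x)$ for $0\leq x<n$
\STATE Fill blanks until there are $r$ markers
\RETURN $(v_0,\dots,v_{n-1})$
\end{algorithmic}
\end{algorithm}

Fix $q$ and $\varepsilon$, and count arithmetic and random sampling on
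$O(\log n)$-bit integers as unit steps. The profile comes from a linear system
of constant size. With $V_i$ spanned by the powers $\gamma^k$, $0\leq k<L-i$,
each column takes $O(N)$ steps. Passing from $\gamma^x$ to $\gamma^{x+1}$ is one
shift register step. The total time is therefore $O(n)$, and the same count
applies to Theorem~\ref{thm:rational}.

\section{Conclusion}\label{sec:conclusion}

For every fixed alphabet and every constant information rate in $(0,1)$, we
reduced the error term of Theorem~\ref{thm:tf} to $O(\log^5n)$ along lengths
whose consecutive ratios tend to $1$. At rational rates we reduced it to $O(1)$
along a sparser infinite sequence. The constants are large, and we have not
tried to optimize them.

At some special rates the gap closes entirely, as one sees by lifting
Levenshtein's binary DSS of index one \cite{Lev71} through a trace map, in the
spirit of \cite{LG,FMT}. Let $k\geq2$ be a power of two, let $P=2k^2$, and let
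$\omega$ generate $\F_P^*$. Put
\[
A=\{\omega^i\mid1\leq i\leq k\},\quad B=\{\omega^{-ik}\mid0\leq i<k\}.
\]
The quotients of an element of $A$ by an element of $B$ are
$\omega,\omega^2,\dots,\omega^{k^2}$. Hence $A$ and $B$ are disjoint, and these
quotients and their inverses cover $\F_P^*\setminus\{1\}$.

For $g\geq2$, mark $x\in\F_{P^g}^*$ with $0$ or $1$ when its trace to $\F_P$
lies in $A$ or $B$, respectively. If $s\notin\F_P$, the traces of $x$ and $sx$
take each pair of values exactly $P^{g-2}$ times on $\F_{P^g}$, so $s$ has
$2k^2P^{g-2}=P^{g-1}$ representations. If $s\in\F_P^*\setminus\{1\}$, the trace
of $sx$ is $s$ times that of $x$, so $s$ has at least $P^{g-1}$ representations.
We obtain a binary DSS with $n=P^g-1$, $r=2kP^{g-1}$, and $\rho=P^{g-1}$. Since
$2\rho(n-1)=r^2-4\rho>(r-1)^2$, it is optimal by Theorem~\ref{thm:lev}. Its
information rate tends to $1-1/k$ as $g\to\infty$.

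We do not know whether the ceiling of Levenshtein's bound is attained infinitely
often at a dense set of rates over a fixed alphabet, or whether the logarithms
in Corollary~\ref{cor:main} are needed. Our method also requires $n$ to have a
large divisor of the form $2^d-1$. It leaves open whether the excess is
$n^{o(1)}$ at every large length, for instance at every large prime.

\begin{thebibliography}{9}

\bibitem{GGW}
S.~W. Golomb, B.~Gordon, and L.~R. Welch, ``Comma-free codes,''
\emph{Canad. J. Math.}, vol.~10, pp.~202--209, 1958.

\bibitem{Lev04}
V.~I. Levenshtein, ``Combinatorial problems motivated by comma-free codes,''
\emph{J. Combin. Des.}, vol.~12, pp.~184--196, 2004.

\bibitem{Lev71}
V.~I. Levenshtein, ``One method of constructing quasilinear codes providing
synchronization in the presence of errors,'' \emph{Probl. Inf. Transm.},
vol.~7, pp.~215--222, 1971.

\bibitem{TF}
Y.~Tsunoda and Y.~Fujiwara, ``The asymptotics of difference systems of sets for
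synchronization and phase detection,'' arXiv:2409.10646, 2024.

\bibitem{FMT}
R.~Fuji-Hara, A.~Munemasa, and V.~D. Tonchev, ``Hyperplane partitions and
difference systems of sets,'' \emph{J. Combin. Theory Ser. A}, vol.~113,
pp.~1689--1698, 2006.

\bibitem{FT}
Y.~Fujiwara and V.~D. Tonchev, ``High-rate self-synchronizing codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~59, pp.~2328--2335, 2013.

\bibitem{LG}
A.~Lempel and H.~Greenberger, ``Families of sequences with optimal Hamming
correlation properties,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, pp.~90--94,
1974.

\bibitem{Nie}
H.~Niederreiter, \emph{Random Number Generation and Quasi-Monte Carlo Methods}.
Philadelphia, PA: SIAM, 1992.

\bibitem{McD}
C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in
Combinatorics, 1989}. Cambridge Univ. Press, 1989, pp.~148--188.

\end{thebibliography}

\end{document}
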